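# The Sharp Stepsize Exponent for Convergence of Bounded FedAvg Iterates with Reshuffling on Analytic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a run of Federated Averaging (FedAvg) on a nonconvex problem converges to a single point. We consider full participation, a fixed number of local steps, and stepsizes proportional to $(t+1)^{-\gamma}$ with $0<\gamma<1$. The losses are real analytic or, more generally, $C^4$ and subanalytic. If the agents use random reshuffling or exact gradients, almost every bounded run converges to a stationary point whenever $\gamma>1/3$. Earlier results require $\gamma>1/2$. The exponent is sharp: for every $\gamma\le1/3$, any number of agents and at least two local steps, there are quartic losses on $\mathbb R^4$ on which the iterates circle forever. The convergence theorem also holds under the ABC variance condition, for globally smooth, lower bounded local objectives and batch sizes at least $(t+1)^\nu$ with $\nu>2-3\gamma$. The main tool extends Łojasiewicz's finite length theorem to objectives whose parameter vanishes like a power of time, even when the resulting perturbation is not integrable.

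## I. Introduction

Suppose that $n$ agents connected to a server seek to solve
$$\min_{x\in\mathbb R^p} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where only agent $i$ has access to $f_i$. In round $t$ of FedAvg [1], each agent takes $Q$ stochastic gradient steps, and the server averages the results:
$$x_{i,t}^0=x_t,\qquad x_{i,t}^{\ell+1}=x_{i,t}^\ell-\alpha_tg_{i,t}^\ell\quad(0\le\ell<Q),\qquad x_{t+1}=\frac1n\sum_{i=1}^n x_{i,t}^Q.\tag{2}$$
Throughout, the stepsizes are
$$\alpha_t=\alpha_0(t+1)^{-\gamma},\qquad \alpha_0>0,\quad 0<\gamma<1.\tag{3}$$

Huang, Li and Pu [2] gave two guarantees for (2) under the ABC variance condition [3]. The first is a complexity bound for $T$ rounds with a constant stepsize $\alpha$. Its optimization term, of order $1/(\alpha T)$, and its client drift term, of order $\alpha^2$, balance at $\alpha\asymp T^{-1/3}$. The second says that $\nabla f(x_t)\to0$ almost surely when $\gamma>1/2$, and is offered as partial support for returning the last iterate.

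Vanishing gradients do not make the last iterate settle when the stationary points form a continuum. Convergence of $x_t$ itself has been proved under the Kurdyka–Łojasiewicz (KL) inequality for shuffled local steps, again for $\gamma>1/2$ [4], [5]. A round differs from a gradient step on $f$ by $O(\alpha_t^2)$, and these analyses treat the difference as an error. For $\gamma\le1/2$ the error is not summable. This leaves a gap between the stepsizes that give the better complexity bound and those known to give a convergent run. We close it for smooth subanalytic losses.

### A. Main Contribution

First, we determine the critical exponent. For $C^4$ subanalytic losses with reshuffling or exact gradients, bounded runs converge almost surely if $\gamma>1/3$ (Theorem 1). This fails for every $\gamma\le1/3$, $n\ge1$ and $Q\ge2$ (Theorem 4). The case $n=1$ is the ordinary random reshuffling method. No convexity or nondegeneracy is assumed. Theorem 1 also covers the setting of [2] with the same regularity, using a fixed batch size if $\gamma>2/3$ and polynomially growing batches otherwise.

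Second, we prove a length inequality for time-varying subanalytic objectives (Theorem 3). In particular, bounded solutions of $\dot y=-\nabla f(y)-s^{-\beta}\nabla g(y)$ have finite length for all analytic $f,g$ and all $\beta>0$. This allows us to treat the leading part of the client drift as part of the objective.

Third, we show how heterogeneity constrains the limit. For $1/3<\gamma\le1/2$, the limit is a critical point of an explicit heterogeneity function on a stratum of the stationary set (Theorem 2).

### B. Related Works

The analysis of [2] was extended to partial participation in [6]. For stochastic gradient descent (SGD) under a Łojasiewicz inequality, the iterates converge when $\gamma>3/4$ [7], and more generally when $\gamma>2/3$ [8], [9]. The closest results to ours are [4] for random reshuffling and [5] for FedAvg with shuffling. They need less smoothness than we do, and [5], [9] also weaken the boundedness requirement. Table I compares the stepsize ranges.

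**Table I.** Asymptotic guarantees for the stepsizes (3). Statements about $x_t$ concern bounded runs.

| Paper | Method | Geometry | Range | Conclusion |
|---|---|---|---|---|
| [2] | FedAvg, ABC noise | smooth | $\gamma>1/2$ | $\nabla f(x_t)\to0$ |
| [8], [9] | SGD | Łojasiewicz | $\gamma>2/3$ | $x_t$ converges |
| [4] | Random reshuffling | KL | $\gamma>1/2$ | $x_t$ converges |
| [5] | FedAvg, shuffling | KL | $\gamma>1/2$ | $x_t$ converges |
| **Theorem 1** | FedAvg, reshuffling | $C^4$ subanalytic | $\gamma>1/3$ | $x_t$ converges |
| **Theorem 4** | FedAvg, reshuffling | quartic | $\gamma\le1/3$ | $x_t$ can cycle |

The gradient form of the second-order drift is known for local steps [10] and for reshuffling [11]. Charles and Rush [12] showed that the full FedAvg update need not be a gradient field.

For a fixed objective, finite length of gradient trajectories is due to Łojasiewicz [13] and Kurdyka [14]. The extensions in [15], [16] allow perturbations that decay fast enough to be integrable. Our proof uses the talweg, the curve of points of least slope on the level sets, as in [17], [18]. A related length bound for sweeping by moving tame sets appears in [19]. For the noise, we borrow time windows from [7], [9] and the idea of freezing the Hessian until the iterates leave a small ball from [20].

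## II. Standing Conditions

We call a continuous function *subanalytic* if its restriction to every closed ball is globally subanalytic [21]. This class contains all real analytic functions and all continuous semialgebraic functions. It is closed under sums, products, compositions and continuous partial derivatives.

Let $\mathcal F_t$ be the history before round $t$. We consider two ways of generating the gradients in (2).

**Assumption 1 (reshuffling).** In round $t$, agent $i$ draws a tuple of losses $(f_{i,t}^0,\dots,f_{i,t}^{Q-1})$ independently of $\mathcal F_t$ and uses $g_{i,t}^\ell=\nabla f_{i,t}^\ell(x_{i,t}^\ell)$. The law of the tuple has finite support, does not depend on $t$, and is invariant under reversing the order. All losses are $C^4$ and subanalytic, and $\frac1Q\sum_\ell f_{i,t}^\ell=f_i$.

**Remark 1.** The sampling conditions hold when each agent runs a whole number of epochs with equal-sized mini-batches and draws a fresh uniform permutation for every epoch. They also hold for exact gradients, where $f_{i,t}^\ell=f_i$.

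**Assumption 2 (ABC condition with batches).** Each $f_i$ is $C^4$, subanalytic and $L$-smooth, and $f_i^*:=\inf f_i>-\infty$. Conditionally on everything sampled before it, $g_{i,t}^\ell$ has mean $\nabla f_i(x_{i,t}^\ell)$ and variance at most
$$\frac{C[f_i(x_{i,t}^\ell)-f_i^*]+D}{m_t}.$$
The deterministic batch sizes satisfy $m_t\ge(t+1)^\nu$ for some $\nu\ge0$ with $\nu>2-3\gamma$.

**Remark 2.** If $\gamma>2/3$, one may take $m_t=1$, which is the variance condition of [2]. We do not claim that the condition on $\nu$ is sharp.

Below, $M$ and $c$ are positive constants that may change from line to line. We write
$$h_t:=Q\alpha_t,\qquad s_t:=1+\sum_{j<t}h_j\asymp(t+1)^{1-\gamma}.$$

## III. The Effect of Data Heterogeneity

Define the dissimilarity between agents and the variance within agents by
$$\zeta^2(x):=\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2,\qquad \sigma^2(x):=\frac1{nQ}\sum_{i,\ell}\mathbb E\|\nabla f_{i,0}^\ell(x)-\nabla f_i(x)\|^2.$$
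Under Assumption 2, set $\sigma^2:=0$. These quantities enter the dynamics through
$$\mathcal H:=(Q-1)\zeta^2-\sigma^2,\qquad \phi:=\frac{\mathcal H+(Q-1)\|\nabla f\|^2}{4Q}.\tag{4}$$
The following expansion combines those of [10] and [11].

**Lemma 1.** Let Assumption 1 hold and let $K$ be a closed ball. On $\{x_t\in K\}$,
$$x_{t+1}=x_t-h_t\nabla(f-h_t\phi)(x_t)+w_t+O(h_t^3),\tag{5}$$
where $\mathbb E[w_t|\mathcal F_t]=0$ and $w_t=O(h_t^2)$. The constants are deterministic. For exact gradients, $w_t=0$.

*Proof.* See Appendix B-A. ∎

Thus FedAvg is a perturbed gradient method for the moving objective $f-h_t\phi$. The remainder in (5) is summable when $\gamma>1/3$.

## IV. Convergence Analysis for FedAvg

### A. Convergence Results: FedAvg

**Theorem 1.** Let $1/3<\gamma<1$, and let Assumption 1 or Assumption 2 hold. Almost surely on the event $\{\sup_t\|x_t\|<\infty\}$, the iterates converge to a point $x_\infty$ with $\nabla f(x_\infty)=0$.

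*Proof.* See Appendix B-E. ∎

For coercive problems, one run has both a limit and a complexity bound.

**Corollary 1.** In Theorem 1, suppose that $f$ is coercive. Under Assumption 1, suppose also that all losses are $L$-smooth and bounded below. Then, almost surely, $x_t$ converges to a stationary point and
$$\min_{t<T}\|\nabla f(x_t)\|^2=O(T^{\gamma-1}).$$

*Proof.* See Appendix B-F. ∎

As $\gamma\downarrow1/3$, this rate approaches $T^{-2/3}$. For $\gamma>1/2$, the same bound is slower than $T^{-1/2}$.

**Theorem 2.** For every open ball $B$, the set $\{x\in B:\nabla f(x)=0\}$ has a partition into finitely many $C^1$ manifolds, depending only on $f$ and $B$, with the following property. In the setting of Theorem 1 with $\gamma\le1/2$, almost surely on $\{x_t\to x_\infty\in B\}$, the limit is a critical point of $\mathcal H$ restricted to the manifold that contains it. In particular, $\mathcal H(x_\infty)$ lies in a finite set that does not depend on $x_0$, $\alpha_0$ or $\gamma$.

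*Proof.* See Appendix B-G. ∎

### B. A Length Inequality for Moving Objectives

Let $F:\mathbb R^p\times\mathbb R\to\mathbb R$ be $C^1$ and subanalytic. Fix $c_0,\beta>0$ and put
$$\epsilon(s):=c_0s^{-\beta},\qquad F_s:=F(\cdot,\epsilon(s)).$$
Gradients are taken in $x$. Such a family need not satisfy a Łojasiewicz inequality with uniform constants, as $F(x,\epsilon)=\epsilon\|x\|^2$ shows. We use instead the fact that its level sets move at an integrable speed, once their values are relabeled.

**Lemma 2.** For every closed ball $K$ there is $\delta_K\in(0,\beta]$ such that, for all large $s$ and all $x,x'\in K$ with $F_s(x)=F_s(x')$,
$$|\partial_sF_s(x)-\partial_sF_s(x')|\le s^{-1-\delta_K}\big(\|\nabla F_s(x)\|+\|\nabla F_s(x')\|\big).$$

*Proof.* See Appendix A-A. ∎

**Theorem 3.** Let $K$ be a closed ball, $0<\delta\le\delta_K$ and $0\le\vartheta<1$. There are $s_*$ and $M$ such that every Lipschitz curve $y:[s',s'']\to K$ with $s'\ge s_*$ and
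$$\|\dot y(s)+\nabla F_s(y(s))\|\le\vartheta\|\dot y(s)\|+e(s)\quad\text{a.e.},\tag{6}$$
where $e\ge0$ is measurable, satisfies
$$\int_{s'}^{s''}\|\dot y\|\,ds\le M+M\int_{s'}^{s''}s^{1+\delta}e(s)^2\,ds.\tag{7}$$

*Proof.* See Appendix A-B. ∎

**Remark 3.** Theorem 3 also applies without a server. Consider decentralized gradient descent, $X_{t+1}=WX_t-\alpha_t\nabla\mathbf f(X_t)$, where $\mathbf f(X)=\sum_if_i(x_i)$ is $C^2$ and subanalytic and $0\prec W\preceq I$. Take $F(X,\epsilon)=\frac12\langle X,(I-W)X\rangle+\epsilon\mathbf f(X)$ and $\epsilon(s)=\alpha_0s^{-\gamma}$. For a bounded run, the polygon with $y(t+1)=X_t$ eventually satisfies (6) with $\|I-W\|<\vartheta<1$ and $e=O(s^{-1-\gamma})$. Hence bounded runs converge for every $\gamma$ in (3).

### C. Supporting Lemmas

In this subsection $F$ is $C^3$. We begin with a discrete form of Theorem 3.

**Lemma 3.** Let $K$ be a closed ball and $0<\delta\le\delta_K$. There are $t_*$ and $M$ such that, whenever $t_0\ge t_*$ and $y_{t_0},\dots,y_T\in K$ satisfy $y_{t+1}=y_t-h_t\nabla F_{s_t}(y_t)+h_td_t$,
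$$\sum_{t=t_0}^{T-1}\big(\|y_{t+1}-y_t\|+h_t\|\nabla F_{s_t}(y_t)\|\big)\le M+M\sum_{t=t_0}^{T-1}h_ts_t^{1+\delta}\|d_t\|^2.\tag{8}$$

*Proof.* See Appendix B-B. ∎

We cannot apply (8) directly to (5), since the noise may give the iterates infinite length. We therefore remove the noise, one block of rounds at a time, from a recursion of the form
$$x_{t+1}=x_t-h_t\nabla F_{s_t}(x_t)+h_te_t+w_t.\tag{9}$$
Consider a block $a\le j<b$ and a symmetric matrix $H$ with orthonormal eigenvectors $u_k$ and eigenvalues $\lambda_k$. Put $U:=s_b-s_a$, $\pi_{kj}:=\prod_{l=j+1}^{b-1}(1-h_l\lambda_k)$, and
$$\mathcal N:=\max_{a<l\le b}\Big\|\sum_{j=a}^{l-1}w_j\Big\|,\qquad \mathcal A:=\sum_{k=1}^p\frac{\big(\sum_{j=a}^{b-1}\pi_{kj}\langle u_k,w_j\rangle\big)^2}{\sum_{j=a}^{b-1}h_j\pi_{kj}^2}.$$

**Lemma 4.** Let (9) hold and let $h_a\|H\|\le1$. There are vectors $R_j,q_j$ with
$$R_a=R_b=0,\qquad \sum_{j=a}^{b-1}h_j\|q_j\|^2=\mathcal A,\qquad \|R_j\|\le2\sqrt p\,\big(\mathcal N+\sqrt{U\mathcal A}\big),$$
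such that $y_j:=x_j-R_j$ satisfies
$$y_{j+1}=y_j-h_j\nabla F_{s_j}(y_j)+h_j(e_j+q_j+\rho_j),\qquad \rho_j:=\nabla F_{s_j}(y_j)-\nabla F_{s_j}(x_j)+HR_j.$$

*Proof.* See Appendix B-C. ∎

**Lemma 5.** Let $(x_t)$ be adapted and satisfy (9), where $w_t$ is $\mathcal F_{t+1}$-measurable and $\mathbb E[w_t|\mathcal F_t]=0$. Suppose that, for some $\eta>0$, either

(a) $\sum_ts_t^{1+\eta}\,\mathbb E\|w_t\|^2<\infty$, or

(b) $\|w_t\|^2\le M_0h_ts_t^{-3/2-\eta}$ for all $t$, with $M_0$ deterministic.

Then, almost surely on the event that $(x_t)$ is bounded and $\sum_th_ts_t^{1+\eta}\|e_t\|^2<\infty$, there is a sequence $(y_t)$ with
$$\|x_t-y_t\|\to0,\qquad \sum_t\big(\|y_{t+1}-y_t\|+h_t\|\nabla F_{s_t}(y_t)\|\big)<\infty.\tag{10}$$

*Proof.* See Appendix B-D. ∎

**Remark 4.** For the reshuffling noise in (5), condition (a) would require $\gamma>2/5$. Condition (b) is what reaches $1/3$.

## V. A Nonconvergent Example

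Identify $\mathbb R^4$ with $\mathbb C^2$, and write $x=(z,\omega)$ and $\bar z\omega=u_1+\mathrm iu_2$. Define
$$P_\lambda(x):=\tfrac14(|z|^2-1)^2+u_1^2+u_1u_2+u_2^2+\lambda u_1.\tag{11}$$
If $n\ge2$, agent 1 uses $P_1$ at every step, agent 2 uses $P_{-1}$, and all other agents use $P_0$. If $n=1$, the agent uses the $Q$ losses $P_1,P_{-1},P_0,\dots,P_0$ in a fresh uniformly random order in each round. In both cases Assumption 1 holds and $f=P_0$. The minimizers of $f$ form the circle $\Gamma:=\{|z|=1,\ \omega=0\}$.

**Theorem 4.** Let $n\ge1$, $Q\ge2$, $\alpha_0>0$ and $0<\gamma\le1/3$. Multiply the losses above by a sufficiently small positive constant and start at $x_0=(1,0)$. Almost surely, the iterates are bounded and their set of cluster points is all of $\Gamma$.

*Proof.* See Appendix C. ∎

**Remark 5.** All local iterates stay in a fixed ball. Outside it, a $C^4$ semialgebraic cutoff can blend each loss into $\|x\|^2$. The losses then become coercive and globally smooth, and the run is unchanged. For $n\ge2$, the modified example satisfies Assumption 2 with $C=D=0$.

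## VI. Conclusions

For $C^4$ subanalytic losses and the stepsizes (3), bounded runs of FedAvg with reshuffling and $Q\ge2$ are guaranteed to converge exactly when $\gamma>1/3$. The mean second-order drift is a gradient, so it changes the limit without preventing convergence. The third-order drift can rotate the iterates, and it sets the threshold. We have not treated partial participation or losses that are only $L$-smooth.

## Appendix A: Proofs for Moving Objectives

The globally subanalytic sets form the o-minimal structure $\mathbb R_{\rm an}$. It is contained in the o-minimal structure $\mathbb R_{\rm an,exp}$, which also defines logarithms and real powers [22]. We use the following facts. The first two hold in both structures; see [21] for (F1)–(F3).

- **(F1)** Suprema and derivatives of definable functions are definable. A definable family of nonempty sets has a definable selection.
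- **(F2)** A definable function of one variable is piecewise $C^1$ and monotone, with finitely many pieces. Their number is uniformly bounded in a definable family. Finitely many definable functions are $C^1$ on the cells of a common finite $C^1$ cell decomposition.
- **(F3)** A bounded globally subanalytic curve on $(0,1)$ has a Puiseux expansion at $0$. Hence its derivative is $O(\epsilon^{\kappa-1})$ as $\epsilon\downarrow0$, for some $\kappa\in(0,1]$.
- **(F4)** If the fibers of a globally subanalytic family of planar sets have finite area, that area is definable in $\mathbb R_{\rm an,exp}$ as a function of the parameter [23].

### A. Proof of Lemma 2

For $\epsilon\in(0,1)$, let $\Theta(\epsilon)\in[0,\infty]$ be the supremum of
$$\frac{|\partial_\epsilon F(x,\epsilon)-\partial_\epsilon F(x',\epsilon)|}{\|\nabla F(x,\epsilon)\|+\|\nabla F(x',\epsilon)\|}$$
over $x,x'\in K$ with $F(x,\epsilon)=F(x',\epsilon)$, where $0/0:=0$. By (F1), there are globally subanalytic curves $x(\epsilon),x'(\epsilon)$ of such pairs along which the ratio is at least $\frac12\min\{\Theta(\epsilon),1/\epsilon\}$.

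Differentiate the identity $F(x(\epsilon),\epsilon)=F(x'(\epsilon),\epsilon)$. By (F3), the ratio along these curves is at most $M\epsilon^{\kappa-1}$ for small $\epsilon$. Since $\epsilon^{\kappa-1}=o(1/\epsilon)$, we obtain $\Theta(\epsilon)\le2M\epsilon^{\kappa-1}$. Finally, $|\epsilon'(s)|\epsilon(s)^{\kappa-1}=O(s^{-1-\beta\kappa})$, so $\delta_K:=\beta\kappa/2$ works. ∎

### B. Proof of Theorem 3

Put $v(s):=s^{-1-\delta}$. We increase $s_*$ finitely many times, independently of the curve $y$.

*Step 1: a bounded potential.* For $\epsilon\in(0,1]$, the set $I_\epsilon:=F(K,\epsilon)$ is a compact interval. For $r\in I_\epsilon$, let $\chi(r,\epsilon)$ minimize $\|\nabla F(\cdot,\epsilon)\|$ on $\{x\in K:F(x,\epsilon)=r\}$, and let $\mu(r,\epsilon)$ be the minimum. By (F1), we may take $\chi$ globally subanalytic.

By (F2), $\int_{I_\epsilon}\|\partial_r\chi\|\,dr\le M$ uniformly in $\epsilon$. Differentiating $F(\chi(r,\epsilon),\epsilon)=r$ gives $1\le\mu\|\partial_r\chi\|$ for all but finitely many $r$. Hence $\int_{I_\epsilon}dr/\mu\le M$.

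Now substitute $\epsilon=\epsilon(s)$ and write $I_s$, $\chi(r,s)$ and $\mu(r,s)$. On $\mathcal D:=\{(r,s):s\ge s_*,\ r\in I_s\}$, define
$$\Psi(r,s):=\int_{\min I_s}^r\frac{dr'}{\mu(r',s)+v(s)},\qquad \tau(r,s):=(\partial_sF_s)(\chi(r,s)).$$
Then $0\le\Psi\le M$. Apply (F4) with $(r,\epsilon,v)$ as independent parameters and then substitute $\epsilon(s)$ and $v(s)$. This shows that $\Psi$ is definable in $\mathbb R_{\rm an,exp}$, as are $\chi$, $\mu$ and $\tau$. We work in that structure from now on.

*Step 2: dependence of the potential on time.* For a definable function $r(s)\in I_s$, put
$$\iota_r(s):=\Big\|\frac d{ds}\chi(r(s),s)\Big\|+\Big|\frac d{ds}\Psi(r(s),s)\Big|.$$
Both differentiated functions are bounded. By (F2), $\iota_r$ is continuous and integrable near infinity. Being definable, it also tends to zero. Differentiating $F_s(\chi(r(s),s))=r(s)$ gives $|r'-\tau|\le\mu\|\frac d{ds}\chi\|$. Consequently, for large $s$,
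$$\Big|\frac d{ds}\Psi(r(s),s)-\frac{r'-\tau}{\mu+v}\Big|\le\iota_r(s).\tag{12}$$

By cell decomposition, for large $s_*$ the set $\mathcal D$ consists of finitely many $C^1$ graphs $r_0(s)<\dots<r_k(s)$ and the open bands between them, with $\Psi$ and $\mu$ of class $C^1$ on each band. On the bands, $\partial_r\Psi=1/(\mu+v)$. Put $E:=\partial_s\Psi+\tau\,\partial_r\Psi$ there.

If there are bands, choose a definable $r(s)$ in them with
$$|E(r(s),s)|\ge\tfrac12\min\Big\{1,\ \sup_{r'}|E(r',s)|\Big\}.$$
By the chain rule, the left side of (12) equals $|E(r(s),s)|$. Since $\iota_r\to0$, it follows that $\sup_{r'}|E(r',s)|\le2\iota_r(s)$ for large $s$. Set $\iota:=2\iota_r+\sum_j\iota_{r_j}$, omitting the first term if there are no bands. This function is continuous and integrable on $[s_*,\infty)$.

Over a compact time interval, $|\partial_r\Psi|\le1/v$ and $|\partial_s\Psi|\le\iota+|\tau|/v$ are bounded on each band. Each band is bi-Lipschitz to a rectangle by a map that preserves $s$, and $\Psi$ is continuous in $r$. Thus $\Psi$ is Lipschitz on each closed band, and hence on $\mathcal D$, over that interval.

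*Step 3: the potential along the curve.* Let $Y(s):=F_s(y(s))$. Both $Y$ and $\Psi(Y(s),s)$ are Lipschitz. For almost every $s$,
$$\frac d{ds}\Psi(Y(s),s)\le\iota(s)+\frac{Y'-\tau}{\mu+v},\tag{13}$$
where $\tau$ and $\mu$ are evaluated at $(Y(s),s)$. Inside a band, this follows from the chain rule and $|E|\le\iota$. At almost every time with $Y=r_j$, the derivatives of $Y$ and $\Psi(Y,s)$ agree with those of $r_j$ and $\Psi(r_j,s)$, so (12) applies.

Write $N:=\|\dot y\|$ and $g:=\nabla F_s(y)$. By (6),
$$\langle g,\dot y\rangle\le-(1-\vartheta)N^2+eN,\qquad \mu\le\|g\|\le2N+e.$$
The points $y(s)$ and $\chi(Y(s),s)$ lie on the same level set, so Lemma 2 gives $|\partial_sF_s(y)-\tau|\le2v\|g\|$. By Young's inequality,
$$Y'-\tau\le\langle g,\dot y\rangle+2v\|g\|\le-cN^2+M(e+v)^2.$$
Now use $v\le\mu+v\le2N+e+v$, together with
$$\frac{N^2}{2N+e+v}\ge\frac N2-\frac{e+v}4,\qquad e+v\le\frac{(e+v)^2}{v}.$$
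Then (13) becomes
$$\frac d{ds}\Psi(Y(s),s)\le\iota-\frac c2N+M\Big(v+\frac{e^2}v\Big).$$
Since $\Psi$ is bounded and $\iota$ and $v$ are integrable, integration proves (7). ∎

## Appendix B: Proofs for FedAvg

### A. Proof of Lemma 1

When $x_t\in K$, the local iterates lie in a fixed bounded set. Taylor's formula gives
$$x_{i,t}^Q=x_t-h_t\nabla f_i(x_t)+\alpha_t^2S_i+O(\alpha_t^3),\qquad S_i:=\sum_{k<\ell}\nabla^2f_{i,t}^\ell(x_t)\nabla f_{i,t}^k(x_t).$$
By reversal invariance, $\mathbb E[S_i|\mathcal F_t]$ is half the expected sum over all $k\ne\ell$. Since $\sum_\ell f_{i,t}^\ell=Qf_i$,
$$\mathbb E[S_i|\mathcal F_t]=\tfrac14\nabla\Big(Q^2\|\nabla f_i\|^2-\sum_\ell\mathbb E\|\nabla f_{i,0}^\ell\|^2\Big)(x_t).$$
The average over $i$ of the expression in parentheses is $(Q^2-Q)(\|\nabla f\|^2+\zeta^2)-Q\sigma^2=4Q^2\phi$. Take $w_t:=\frac{\alpha_t^2}n\sum_i(S_i-\mathbb E[S_i|\mathcal F_t])$. ∎

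### B. Proof of Lemma 3

Interpolate linearly, with $y(s_t)=y_t$. On $[s_t,s_{t+1}]$,
$$\|\dot y+\nabla F_s(y)\|\le Mh_t\|\dot y\|+\|d_t\|+Ms_t^{-1-\beta}.$$
For large $t$ we have $Mh_t\le1/2$ and $s_{t+1}\le2s_t$. Also, $\int^\infty s^{1+\delta}s^{-2-2\beta}ds<\infty$ because $\delta\le\beta$. Theorem 3 therefore bounds $\sum_t\|y_{t+1}-y_t\|$ as claimed. For the other term, use
$$h_t\|\nabla F_{s_t}(y_t)\|\le\|y_{t+1}-y_t\|+h_t\|d_t\|,\qquad \|d_t\|\le s_t^{-1-\delta}+s_t^{1+\delta}\|d_t\|^2.\qquad∎$$

### C. Proof of Lemma 4

Define
$$\langle u_k,q_j\rangle:=\pi_{kj}\frac{\sum_l\pi_{kl}\langle u_k,w_l\rangle}{\sum_lh_l\pi_{kl}^2},\qquad R_a:=0,\qquad R_{j+1}:=(I-h_jH)R_j+w_j-h_jq_j,$$
with sums over the block. Substitution gives $\sum_jh_j\|q_j\|^2=\mathcal A$, $R_b=0$ and the recursion for $y_j$.

Fix $k$ and put $\Delta_j:=\langle u_k,w_j-h_jq_j\rangle$. By the Cauchy–Schwarz inequality, the sum of the $\Delta_j$ over any subinterval of the block has absolute value at most $2(\mathcal N+\sqrt{U\mathcal A})$. Solving forward from $R_a=0$ and backward from $R_b=0$ gives
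$$\langle u_k,R_m\rangle=\sum_{j=a}^{m-1}\Delta_j\prod_{l=j+1}^{m-1}(1-h_l\lambda_k)\qquad\text{if }\lambda_k\ge0,$$
$$\langle u_k,R_m\rangle=-\sum_{j=m}^{b-1}\Delta_j\prod_{l=m}^{j}(1-h_l\lambda_k)^{-1}\qquad\text{if }\lambda_k<0.$$
In both cases the weights lie in $[0,1]$ and are monotone in $j$. Summation by parts bounds each expression by $2(\mathcal N+\sqrt{U\mathcal A})$. ∎

### D. Proof of Lemma 5

In each case we first obtain an almost sure event that does not involve $K$ or $\delta$. We then fix a sample path as in the statement, a closed ball $K$ containing all points within distance $1$ of the iterates, and $0<\delta\le\min\{\delta_K,\eta/4\}$.

*Case (a).* Partition the large times into deterministic blocks with $1\le U\le2$. Doob's inequality gives $\mathbb E\mathcal N^2\le4\sum_{j=a}^{b-1}\mathbb E\|w_j\|^2$. Hence $\sum_{\rm blocks}s_a^{1+\eta}\mathcal N^2<\infty$ almost surely.

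Apply Lemma 4 on every block with $H=0$. Then $\mathcal A\le\mathcal N^2$ and $\|R_j\|\le M\mathcal N\to0$. So eventually $y_j\in K$ and $\|\rho_j\|\le M\mathcal N$. The pieces join because $R_a=R_b=0$. With $d_j:=e_j+q_j+\rho_j$, the right side of (8) is bounded in $T$, which proves (10).

*Case (b).* On a block starting at $a$, take $H:=\nabla^2F_{s_a}(x_a)$, with an $\mathcal F_a$-measurable eigenbasis. For an $\mathcal F_a$-measurable unit vector $u$ and $\mathcal F_a$-measurable weights $\pi_j$, the Azuma–Hoeffding inequality gives
$$\mathbb P\bigg(\Big(\sum_{j=a}^{b-1}\pi_j\langle u,w_j\rangle\Big)^2>8M_0s_a^{-3/2-\eta}\log a\sum_{j=a}^{b-1}h_j\pi_j^2\bigg)\le2a^{-4}.$$
Apply this for all $b\in(a,2a]$ and all $u=u_k$, with $\pi_j=\pi_{kj}$ and with $\pi_j=1$. The probabilities are summable, and $\log a=O(\log s_a)$. By the Borel–Cantelli lemma, almost surely,
$$\mathcal A\le s_a^{-3/2-\eta/2},\qquad \mathcal N^2\le Us_a^{-3/2-\eta/2}\qquad\text{for all large }a\text{ and all }b\in(a,2a].\tag{14}$$

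Now argue pathwise. Starting from a large $t_0$, end the block that begins at $a$ at the first $b>a$ for which
$$s_b-s_a\ge s_a^{1/2}\qquad\text{or}\qquad\|x_b-x_a\|\ge s_a^{-1/2}.\tag{15}$$
Then $U\le2s_a^{1/2}$ and $s_b\le2s_a$. Moreover, $b\le2a$ because $s_{2a}-s_a\ge cs_a$. Lemma 4 and (14) give $\|R_j\|\le Ms_a^{-1/2-\eta/4}$, so $\|x_t-y_t\|\to0$.

For $a\le j<b$, the segment $[x_j,y_j]$ lies within $Ms_a^{-1/2}$ of $x_a$, and $|\epsilon(s_j)-\epsilon(s_a)|\le Ms_a^{-1/2}$. The Hessian of $F_{s_j}$ on this segment therefore differs from $H$ by at most $Ms_a^{-1/2}$. Hence $\|\rho_j\|\le Ms_a^{-1-\eta/4}$, and
$$\sum_{j=a}^{b-1}h_js_j^{1+\delta}\|q_j+\rho_j\|^2\le Ms_a^{1+\delta}s_a^{-3/2-\eta/2}\le Ms_a^{-1/2-\eta/4}.\tag{16}$$

If the first condition in (15) holds, then (16) is at most $M\int_{s_a}^{s_b}s^{-1-\eta/4}ds$. These integrals have a finite sum. If the second condition holds, then $y_a=x_a$ and $y_b=x_b$ show that (16) is at most $Ms_a^{-\eta/4}\sum_{j=a}^{b-1}\|y_{j+1}-y_j\|$.

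Let $\mathcal L_T$ denote the left side of (8), where $T$ is a block endpoint. Lemma 3 now gives
$$\mathcal L_T\le M+Ms_{t_0}^{-\eta/4}\mathcal L_T,$$
with $M$ independent of $t_0$ and $T$. Choose $t_0$ so large that $Ms_{t_0}^{-\eta/4}\le1/2$. Then $\mathcal L_T$ is bounded, which proves (10). ∎

### E. Proof of Theorem 1

Let $\beta:=\gamma/(1-\gamma)>1/2$. Since $s_t=\frac{h_0}{1-\gamma}(t+1)^{1-\gamma}+O(1)$, there is $c_0>0$ with
$$h_t=c_0s_t^{-\beta}+O(s_t^{-1-\beta}).$$
Take $F(x,\epsilon):=f(x)-\epsilon\phi(x)$, which is $C^3$ and subanalytic. By a countable union, it suffices to work on the event that all iterates lie in a fixed closed ball $K$. Below, we multiply $w_t$ by $\mathbf 1\{x_t\in K\}$ and define $e_t$ by (9).

*Under Assumption 1.* Lemma 1 gives $\|w_t\|^2\le Mh_ts_t^{-3\beta}$. On our event it also gives
$$\|e_t\|\le M\big(s_t^{-2\beta}+s_t^{-1-\beta}\big).\tag{17}$$
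Since $\beta>1/2$, condition (b) of Lemma 5 and the summability condition on $e_t$ hold for small $\eta>0$.

*Under Assumption 2.* Let $\xi_{i,t}^\ell:=g_{i,t}^\ell-\nabla f_i(x_{i,t}^\ell)$ and $V:=f-\min_if_i^*+1$. Then $f_i-f_i^*\le nV$. As in [2], smoothness gives
$$\|\nabla f_i\|^2\le2L(f_i-f_i^*),\qquad f_i(x')-f_i^*\le2(f_i(x)-f_i^*)+L\|x'-x\|^2.$$
Induction on $\ell$ yields
$$\mathbb E[\|x_{i,t}^\ell-x_t\|^2|\mathcal F_t]\le M\alpha_t^2V(x_t),\qquad \mathbb E[\|\xi_{i,t}^\ell\|^2|\mathcal F_t]\le\frac{MV(x_t)}{m_t}.\tag{18}$$

Take $w_t:=-\frac{\alpha_t}n\sum_{i,\ell}\xi_{i,t}^\ell$. Since $\nu>2-3\gamma$, we have $\sum_ts_t^{1+\eta}\alpha_t^2/m_t<\infty$ for small $\eta$. So condition (a) holds.

By $L$-smoothness, the local iterates differ from those of an exact round started at $x_t$ by at most $M\alpha_t\sum_{i,\ell}\|\xi_{i,t}^\ell\|$. Apply Lemma 1 to the exact round. This gives (17) with the additional term $M\alpha_t\sum_{i,\ell}\|\xi_{i,t}^\ell\|$. By (18), its contribution to $\sum_th_ts_t^{1+\eta}\|e_t\|^2\mathbf 1\{x_t\in K\}$ has finite expectation.

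In both cases (10) holds. Hence $y_t$ and $x_t$ converge to a common limit $x_\infty$. Since $\sum_th_t=\infty$, (10) also forces $\nabla f(x_\infty)=\lim_t\nabla F_{s_t}(y_t)=0$. ∎

### F. Proof of Corollary 1

Under Assumption 1, define $V:=f-\underline f+1$, where $\underline f$ is a common lower bound of the losses. Then $f_{i,t}^\ell-\underline f\le nQV$, and the same induction gives (18) with $\xi_{i,t}^\ell=0$ and $1/m_t:=0$. Under either assumption,
$$x_{t+1}=x_t-h_t(\nabla f(x_t)+d_t)-\frac{\alpha_t}n\sum_{i,\ell}\xi_{i,t}^\ell,\qquad \mathbb E[\|d_t\|^2|\mathcal F_t]\le M\alpha_t^2V(x_t).$$
For large $t$, the descent lemma and Young's inequality give
$$\mathbb E[V(x_{t+1})|\mathcal F_t]\le\Big(1+M\alpha_t^3+\frac{M\alpha_t^2}{m_t}\Big)V(x_t)-\frac{h_t}4\|\nabla f(x_t)\|^2.$$
Both $\alpha_t^3$ and $\alpha_t^2/m_t$ are summable. By the Robbins–Siegmund theorem [24], almost surely $V(x_t)$ converges and $\sum_th_t\|\nabla f(x_t)\|^2<\infty$. Coercivity makes the run bounded, so Theorem 1 applies. The rate follows from $\sum_{t<T}h_t\asymp T^{1-\gamma}$. ∎

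### G. Proof of Theorem 2

By [25], $B$ has a finite globally subanalytic $C^1$ stratification that is compatible with $\{\nabla f=0\}$ and satisfies Thom's condition for $f$. This condition says the following. If points $y_k$ of a stratum $S'$ converge to a point $x$ of a stratum $S$, and the spaces $\ker d(f|_{S'})(y_k)$ converge, then their limit contains $\ker d(f|_S)(x)$. We take the strata contained in the stationary set.

For $\gamma\le1/2$, we have $\sum_th_t\epsilon(s_t)=\infty$. By (10), along a subsequence,
$$\frac{\nabla f(y_t)}{\epsilon(s_t)}\to\nabla\phi(x_\infty)=\frac{\nabla\mathcal H(x_\infty)}{4Q},$$
where the equality uses $\nabla f(x_\infty)=0$.

Pass to a further subsequence that lies in one stratum $S'$ and along which the kernels converge. The vector $\nabla f(y_t)$ is orthogonal to $\ker d(f|_{S'})(y_t)$. On the stratum $S$ of $x_\infty$, the kernel is the whole tangent space. Hence $\nabla\mathcal H(x_\infty)$ is orthogonal to that tangent space.

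Finally, the critical set of $\mathcal H|_S$ is a finite union of $C^1$ cells, and $\mathcal H$ is constant on each of them. ∎

## Appendix C: Proof of Theorem 4

Scaling the losses is equivalent to scaling $\alpha_0$. We therefore use (11) as written and take $\alpha_0$ small. We need Chung's lemma [26]: for the stepsizes (3), a nonnegative sequence with $a_{t+1}\le(1-c\alpha_t)a_t+M\alpha_t^{k+1}$ satisfies $a_t=O(\alpha_t^k)$. All constants below are deterministic.

*Step 1: the iterates approach the circle.* Let $d(x):=\operatorname{dist}(x,\Gamma)$. The Hessian of $P_0$ is positive definite in the directions normal to $\Gamma$. By Lemma 1, when $x_t$ lies in a fixed small neighborhood of $\Gamma$,
$$d(x_{t+1})\le(1-c\alpha_t)d(x_t)+M\alpha_t^2,$$
with $c$ and $M$ independent of the small $\alpha_0$. Induction gives $d(x_t)\le M\alpha_0/c$, so the run stays in that neighborhood. Chung's lemma then gives
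$$d(x_t)=O(\alpha_t),\qquad\text{and hence}\qquad x_{t+1}-x_t=O(\alpha_t^2).\tag{19}$$

*Step 2: the coordinate $\omega$ is smaller still.* The function $\mathcal H$ is a constant multiple of $\|\nabla u_1\|^2=|z|^2+|\omega|^2$. Thus $\nabla_\omega\phi$ vanishes on $\Gamma$ and is $O(\alpha_t)$ at $x_t$. Moreover, $\nabla_\omega P_0$ is linear in $\omega$, with $\langle\nabla_\omega P_0,\omega\rangle\ge|z|^2|\omega|^2$. The $\omega$-component of (5) and (19) give
$$\mathbb E[|\omega_{t+1}|^2|\mathcal F_t]\le(1-c\alpha_t)|\omega_t|^2+M\alpha_t^4.$$
By Chung's lemma,
$$\mathbb E|\omega_t|=O(\alpha_t^{3/2}).\tag{20}$$

*Step 3: the rotation in one round.* Let $J$ be multiplication by $\mathrm i$ on $\mathbb C^2$, and let $\langle\cdot,\cdot\rangle$ be the real inner product. Every $P_\lambda$ is invariant under $x\mapsto e^{\mathrm i\theta}x$, so $\langle Jx,\nabla P_\lambda(x)\rangle=0$.

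Fix a round and an agent, and write $\alpha=\alpha_t$. Denote the local path by $x^{\ell+1}=x^\ell-\alpha G_\ell$, where $G_\ell=\nabla P_{\lambda_\ell}(x^\ell)$. Since $\langle Jx^\ell,G_\ell\rangle=0$,
$$\langle Jx_t,x^Q-x_t\rangle=-\alpha\sum_\ell\langle J(x_t-x^\ell),G_\ell\rangle=-\alpha^2\sum_{k<\ell}\langle JG_k,G_\ell\rangle.\tag{21}$$

By rotation invariance, we may evaluate (21) with $z_t$ real and positive. Put $\mathbf e:=(0,1)$ and $\Lambda_\ell:=\sum_{k<\ell}\lambda_k$. By (19),
$$G_\ell=\lambda_\ell\mathbf e+O(\alpha),\qquad x^\ell=x_t-\alpha\Lambda_\ell\mathbf e+O(\alpha^2).$$
Direct differentiation gives
$$\langle J\mathbf e,\nabla P_\lambda\rangle=(2u_1+u_2+\lambda)\operatorname{Im}z+(u_1+2u_2)\operatorname{Re}z.$$
At $x^\ell$, this yields $\langle J\mathbf e,G_\ell\rangle=-\alpha\Lambda_\ell+O(|\omega_t|+\alpha^2)$. Since $J$ is skew-symmetric,
$$\langle JG_k,G_\ell\rangle=\lambda_k\langle J\mathbf e,G_\ell\rangle-\lambda_\ell\langle J\mathbf e,G_k\rangle+O(\alpha^2).$$
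Therefore (21) equals
$$\alpha^3S+O(\alpha^2|\omega_t|+\alpha^4),\qquad S:=\sum_{k<\ell}(\lambda_k\Lambda_\ell-\lambda_\ell\Lambda_k).$$

There are three cases.

- If all $\lambda_\ell$ vanish, then $S=0$.
- If all equal $1$, or all equal $-1$, then $S=\sum_{k<\ell}(\ell-k)\ge1$.
- If $n=1$ and the two nonzero entries occur at positions $k_0<k_1$, then $S=2(k_1-k_0)-1\ge1$.

So the average of $S$ over the agents is at least $1/n$. By (19), we also have
$$\langle Jx_t,x_{t+1}-x_t\rangle=\operatorname{Im}(\bar z_tz_{t+1})+O(\alpha_t^2|\omega_t|).$$
Let $\theta_0:=0$ and $\theta_{t+1}:=\theta_t+\arg(z_{t+1}/z_t)$, using the principal value. This increment equals $\operatorname{Im}(\bar z_tz_{t+1})/|z_t|^2+O(\alpha_t^4)$. Consequently,
$$\theta_{t+1}-\theta_t\ge\frac{\alpha_t^3}{2n}-M\big(\alpha_t^2|\omega_t|+\alpha_t^4\big).\tag{22}$$

*Step 4: the rotations accumulate.* Since $\gamma\le1/3$, the sum $\Sigma_T:=\sum_{t<T}\alpha_t^3$ tends to infinity. By (20), the sum of the error terms in (22) up to time $T$ has expectation $o(\Sigma_T)$. By Fatou's lemma, almost surely that sum is $o(\Sigma_T)$ along a subsequence. Hence $\limsup_T\theta_T=\infty$.

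The increments of $\theta_t$ tend to zero, and so does $d(x_t)$. Thus the set of cluster points is exactly $\Gamma$. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] K. Huang, X. Li, and S. Pu, "Distributed stochastic optimization under a general variance condition," arXiv:2301.12677.

[3] A. Khaled and P. Richtárik, "Better theory for SGD in the nonconvex world," *Trans. Mach. Learn. Res.*, 2023.

[4] X. Li, A. Milzarek, and J. Qiu, "Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality," *SIAM J. Optim.*, vol. 33, 2023.

[5] J. Qiu, B. Ma, X. Li, and A. Milzarek, "A KL-based analysis framework with applications to non-descent optimization methods," arXiv:2406.02273.

[6] Z. Wang, K. Huang, K. H. Johansson, and S. Pu, "On federated averaging with partial participation under the ABC variance condition," arXiv:2611.14239.

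[7] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Process. Appl.*, vol. 125, 2015.

[8] S. Dereich and S. Kassing, "Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes," arXiv:2102.09385.

[9] J. Qiu, B. Ma, and A. Milzarek, "Convergence of SGD with momentum in the nonconvex setting: A time window-based analysis," arXiv:2405.16954.

[10] A. Nichol, J. Achiam, and J. Schulman, "On first-order meta-learning algorithms," arXiv:1803.02999.

[11] S. L. Smith, B. Dherin, D. G. T. Barrett, and S. De, "On the origin of implicit regularization in stochastic gradient descent," *ICLR*, 2021.

[12] Z. Charles and K. Rush, "Iterated vector fields and conservatism, with applications to federated learning," *ALT*, 2022.

[13] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982–1983*, Univ. Bologna, 1984.

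[14] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, 1998.

[15] S.-Z. Huang and P. Takáč, "Convergence in gradient-like systems which are asymptotically autonomous and analytic," *Nonlinear Anal.*, vol. 46, 2001.

[16] R. Chill and M. A. Jendoubi, "Convergence to steady states in asymptotically autonomous semilinear evolution equations," *Nonlinear Anal.*, vol. 53, 2003.

[17] D. D'Acunto and K. Kurdyka, "Bounding the length of gradient trajectories," *Ann. Polon. Math.*, vol. 127, 2021.

[18] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, "Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity," *Trans. Amer. Math. Soc.*, vol. 362, 2010.

[19] A. Daniilidis and D. Drusvyatskiy, "Sweeping by a tame process," *Ann. Inst. Fourier*, vol. 67, 2017.

[20] C. Fang, Z. Lin, and T. Zhang, "Sharp analysis for nonconvex SGD escaping from saddle points," *COLT*, 2019.

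[21] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[22] L. van den Dries, A. Macintyre, and D. Marker, "The elementary theory of restricted analytic fields with exponentiation," *Ann. of Math.*, vol. 140, 1994.

[23] G. Comte, J.-M. Lion, and J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques," *Illinois J. Math.*, vol. 44, 2000.

[24] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971.

[25] T. L. Loi, "Verdier and strict Thom stratifications in o-minimal structures," *Illinois J. Math.*, vol. 42, 1998.

[26] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Statist.*, vol. 25, 1954.
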